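# Iteration and Sample Limits of Singleton Peeling with Arbitrary Projection Matrices (Technical Report)

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of a $k$-sparse signal of length $n$ from $m\le(1+\varepsilon)k$ noiseless samples by singleton peeling, the iterative part of the CRISP solver. We prove that, if $n\ge k/\varepsilon$ and $1/k\le\varepsilon\le1/4$, every projection matrix needs $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ iterations to find all but $\varepsilon k$ non-zeros on half of the supports. No assumption is made on column weights, row overlaps or cycles. The bound is tight up to its logarithm: for large $k$ and $\varepsilon\ge k^{-1/40}$, we construct a random matrix for which $O(1/\varepsilon)$ iterations suffice, and $\log^*k$ more give perfect recovery. We also prove that, if $n\ge k^{5/3}\ln k$, no number of iterations gives perfect recovery on half of the supports unless $m-k=\Omega(k^{1/3}/\log^{5/3}k)$.**

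***Index Terms*—Compressed Sensing, CRISP, peeling, lower bounds**

## I. Introduction

Compressed Sensing seeks a signal $x\in\mathbb R^n$ with at most $k$ non-zeros from $m<n$ linear samples $y=Px$. Sparse projections allow a very simple solver, called *peeling*: find the samples that span exactly one non-zero, subtract those non-zeros, and repeat. This is how the Complex Randomness-in-Structured Projections (CRISP) of Abdolhosseini Moghadam and Radha [1] are decoded. The same process underlies later sensing schemes [2], [3], invertible Bloom lookup tables [4] and erasure codes [5]. A sample yields at most one non-zero, so $m\ge k$, and irregular designs come within a factor $1+\varepsilon$ of this [3], [5], [6].

The number of iterations is the parallel time of the solver. The average analysis in [1] predicts geometric convergence at every oversampling factor $m/k>1$, and [1] expects combinatorial structure in the matrix to help further. This raises the question of what the best possible structure can achieve.

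Khandekar and McEliece [7] conjectured that iterative decoding at gap $\varepsilon$ from capacity takes about $1/\varepsilon$ iterations. The closest result to ours is by Sason and Wiechman [8]. They prove an $\Omega(1/\varepsilon)$ bound on the erasure channel for LDPC and repeat-accumulate *ensembles* with a non-vanishing fraction of degree-two nodes. Jiang, Mitzenmacher and Thaler [9] count the iterations for random uniform hypergraphs. Both analyses need locally tree-like graphs, so they exclude matrices whose rows overlap heavily. Bounds for general codes on noisy channels [10] go through the size of a decoding neighborhood and are only logarithmic in $1/\varepsilon$. We know of no earlier bound that is polynomial in $1/\varepsilon$ and covers all matrices.

In this paper we prove such a bound in the sparse regime $n\ge k/\varepsilon$ (Theorem 1 and Corollary 1). For $n\ge k^{5/3}\ln k$ we also show that $m-k$ must be polynomial in $k$, however long peeling runs (Theorem 2). For $\varepsilon\ge k^{-1/400}$, and indeed for $\varepsilon\ge k^{-1/40}$, a construction matches the first bound up to a factor $\log(1/\varepsilon)$ (Theorem 3).

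The lower bounds come from running the solver backwards. Once we guess which samples were used, the reversed process examines each column at most once. This provides the independence that an arbitrary matrix lacks in the forward direction. Section II gives the matrices, the solver and the proofs. Section III compares the results with [1], and Section IV concludes.

## II. Sparse Projection Matrices

### A. Base Projection Matrices

Following [1], $P$ is obtained from a binary *base matrix* $p$ of size $m\times n$. Each one is replaced by $e^{\mathrm i\phi}$, with independent uniform phases $\phi\in[0,\pi)$. Column $j$ *lies in* row $i$ if $p_{ij}=1$. Our lower bounds allow any $p$.

For the construction, fix a sufficiently small absolute constant $\delta_0$. Put $\delta=\delta_0\varepsilon$, $D=\lfloor\delta^{-2}\rfloor$, $B=\lceil\frac12\log_2(1/\delta)\rceil$ and

$$f(\theta)=\sum_{j=1}^{D}\Big(\frac1j-\frac{\delta}{\sqrt j}\Big)\theta^j-\delta\big(1-(1-\theta)^B\big).\tag{1}$$

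This polynomial has no constant term, and its coefficients are non-negative. For $j>B$ this holds because $\delta\sqrt j\le1$. For $1\le j\le B$ the coefficient is at least $1/B-\delta-\delta2^B>0$. The linear coefficient exceeds $1/2$, so $f(\theta)\ge\theta/2$ on $[0,1]$. Moreover,

$$\lambda:=f(1)\le1+\ln D,\qquad \alpha:=\int_0^1f\in[1-5\delta,1].$$

Hence $\Lambda(\theta)=\alpha^{-1}\int_0^\theta f$ generates a probability distribution on $\{2,\dots,D+1\}$. It is a perturbation of the soliton distribution [6], [11].

Let $a_1=\min\{1/(32\delta),\ln k\}$ and $a_{r+1}=\min\{e^{a_r},\ln k\}$. Let $R$ be the first index with $a_R=\ln k$. Then $R\le\log^*k$, the number of natural logarithms needed to bring $k$ down to at most one. Put $k_r=\delta k/(2^{r+4}a_r)$.

> **Algorithm 1: Generating the base matrix.**
>
> 1. Create a main block of $m_0=\lceil k/\alpha\rceil$ rows. Each column independently draws $d$ from $\Lambda$, draws $d$ uniform rows of this block with replacement, and puts a one in each.
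> 2. For $r=1,\dots,R$, append a block of $m_r=\lfloor\delta k/2^r\rfloor$ rows. Its entries are independently one with probability $1/k_r$.

Stacking blocks of decreasing size is an idea also used in [12].

### B. The Solver and Its Reversal

Let $S$ be the support of $x$ and $S_0=S$. Iteration $t$ of the solver *recovers* every column that is the only member of $S_{t-1}$ in some row. The remaining columns form $S_t$.

For each fixed $x$, the phase test of [1], read modulo $\pi$, implements this rule with probability one. Indeed, a sum of at least two non-zero terms lies on the line of one of its row's phases with probability zero, and only finitely many sums can arise. CRISP also has a terminal linear solve, which we do not count as peeling and discuss in Section III.

The next procedure is used only in the analysis. It is the LT decoder [11] with rows in the role of unknowns. The duality between these two forms of peeling appears in [13].

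> **Algorithm 2: The reversal from a set $\Pi$ of rows.**
>
> Ignore all columns that lie in no row of $\Pi$. Declare the rows of $\Pi$ *open*. In each step $t=1,2,\dots$:
>
> 1. *Examine* every column that has not been examined yet and lies in at most one open row.
> 2. Each examined member of $S$ that lies in an open row *closes* that row at the end of the step.
> 3. Report a *clash* if an examined member of $S$ lies in no open row, or if two members close the same row.

We call $\Pi$ *good* if no clash ever occurs and all its rows get closed. Its *length* is then the step in which the last row closes. Every step up to the length closes a row, because nothing new is examined after a step that closes none.

**Proposition 1.** *If the solver recovers at least $\ell$ columns in $T$ iterations, then some set of $\ell$ rows is good and has length at most $T$.*

*Proof.* Let $Q$ consist of the $\ell$ earliest recovered columns, with ties broken arbitrarily. For $v\in Q$, let $\tau(v)$ be the iteration that recovers $v$, and let $\pi(v)$ be a row in which $v$ was then alone. We have

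$$v'\in S\setminus\{v\}\text{ lies in row }\pi(v)\quad\Longrightarrow\quad v'\in Q\text{ and }\tau(v')<\tau(v).\tag{2}$$

Thus $\pi$ is injective. Take $\Pi=\pi(Q)$. By (2), the reversal ignores $S\setminus Q$.

We claim that $\pi(v)$ is open when $v$ is examined. Otherwise consider the first step in which this fails, for a column $v$. Some $v'\ne v$ closed $\pi(v)$ earlier. At that time $\pi(v')$ was open, and $v'$ had only one open row. So $\pi(v')=\pi(v)$, a contradiction. Hence each examined $v$ closes $\pi(v)$, and there is no clash.

By (2), every other row of $\Pi$ containing $v$ equals $\pi(v')$ for some $v'$ with $\tau(v')>\tau(v)$. Downward induction on $\tau(v)$ shows that $v$ is examined by step $T-\tau(v)+1$. ∎

### C. The Lower Bound Analysis

Both theorems below concern a fixed matrix and a uniformly random support of size $k$. By averaging, they also apply to a random matrix that must work for each fixed support.

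In the proofs, each column joins $S$ independently with probability $\rho=k/n$. In this model $\Pr(|S|=k)\ge1/\sqrt{8k}$ for $0<k<n$ [14, Lemma 17.5.1]. Conditioning on $|S|=k$ therefore multiplies any probability by at most $\sqrt{8k}$.

**Theorem 1.** *Let $p$ be any binary $m\times n$ matrix, let $0<k<n$, and let $T,\ell\ge1$. For a uniformly random support of size $k$,*

$$\Pr(T\text{ iterations recover at least }\ell\text{ columns})\le\sqrt{8k}\binom m\ell\left(\frac{e^{-1/T}}{1-k/n}\right)^{\ell}.\tag{3}$$

*Proof.* Define $u_0=0$ and $u_{t+1}=e^{u_t-1}$. Since $u_1=e^{-1}$ and $e^{-1/t}\le t/(t+1)$, induction gives $u_t\le e^{-1/t}$.

Fix a set $\Pi$ of $\ell$ rows. Let $o_t$ be the number of open rows after step $t$. With the convention $0^0=1$, put

$$W_t=\mathbf 1\{\text{no clash in steps }1,\dots,t\}\,(1-\rho)^{\ell-o_t}\,u_{T-t}^{\,o_t},\qquad 0\le t\le T.$$

Condition on the first $t-1$ steps. They determine which columns are examined in step $t$, and reveal nothing about whether these columns belong to $S$.

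For an open row $i$, let $d_i$ of these columns lie in $i$, and let $X_i$ of those belong to $S$. Each examined column lies in at most one open row. The variables $X_i\sim\mathrm{Bin}(d_i,\rho)$ are therefore independent, *whatever the matrix is*.

Row $i$ contributes to $W_t$ the factor $u=u_{T-t}$ if $X_i=0$, the factor $1-\rho$ if $X_i=1$, and zero otherwise. The mean of this factor is

$$(1-\rho)^{d_i}(u+d_i\rho)\le e^{-d_i\rho}(u+d_i\rho)\le e^{u-1}=u_{T-t+1},$$

where we used $z\le e^{z-1}$. Clashes by columns with no open row can only decrease $W_t$. Hence $\mathbb EW_T\le W_0=u_T^\ell$.

If $\Pi$ is good with length at most $T$, then $W_T=(1-\rho)^\ell$. Therefore

$$\Pr(\Pi\text{ is good with length}\le T)\le\big(e^{-1/T}/(1-\rho)\big)^\ell.\tag{4}$$

Apply Proposition 1, sum over $\Pi$, and condition on $|S|=k$. ∎

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Let $1/k\le\varepsilon\le1/4$, $n\ge k/\varepsilon$ and $m\le(1+\varepsilon)k$. If, for some base matrix, $T$ iterations recover at least $(1-\varepsilon)k$ non-zeros on at least half of the supports of size $k$, then*

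$$T\ge\frac{c}{\varepsilon\ln(1/\varepsilon)}.$$

*Proof.* Take $\ell=\lceil(1-\varepsilon)k\rceil$, so that $0\le m-\ell\le3\varepsilon\ell$. Taking logarithms in (3) gives

$$\frac1T\le\frac1\ell\ln\binom m\ell+\ln\frac1{1-\varepsilon}+\frac{\ln(32k)}{2\ell}.$$

Each term is $O(\varepsilon\ln(1/\varepsilon))$. For the last one, use $\varepsilon\ge1/k$. ∎

Some condition on $n$ is necessary, since for $n\le(1+\varepsilon)k$ the identity matrix succeeds in one iteration.

Inequality (4) says that a fast reversal is likely to clash. We next show that a slow reversal is likely to die out. Measuring relative entropy along an exploration, as we do here, is a device from percolation theory [15].

**Lemma 1.** *Let $\rho\le1/2$, let $h\ge1$ be an integer, and put $L=\lceil10\sqrt h\ln(10h)\rceil$. Call a window of $L$ consecutive steps* thin *if it has no clash, closes a row in every step, and closes at most $h$ rows in total. Given any history before the window, the probability that it is thin is at most $2/3$.*

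*Proof.* Put $\eta=1/(10\sqrt h)$. Form $S'$ by deleting each unexamined member of $S$ independently with probability $\eta$. Continue the reversal from the given state once with $S$ and once with $S'$. Let $A$ and $A'$ be the events that the window is thin in these two runs.

*The two events have similar probabilities.* Test the examined columns one at a time. Stop when the window ends or when $h+1$ members have been found. This record determines whether the window is thin.

By Wald's identity, the run with $S'$ makes at most $(h+1)/(\rho(1-\eta))$ tests on average. The relative entropy of $\mathrm{Ber}(\rho(1-\eta))$ with respect to $\mathrm{Ber}(\rho)$ is at most $\rho\eta^2/(1-\rho)$. By the chain rule, the relative entropy between the two records is at most

$$\frac{(h+1)\eta^2}{(1-\eta)(1-\rho)}\le\frac2{45}.$$

Pinsker's inequality gives $\Pr(A')\ge\Pr(A)-0.15$.

*The two events rarely occur together.* Fix $S$ for which $A$ holds, and number the steps of the window $1,\dots,L$. Each member $v$ found in the window closes its own row $i(v)$.

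We claim that each member found in the $S'$ run closes the same row, in the same step, as in the $S$ run. Suppose this holds before step $t$, and let the $S'$ run find $v$ in step $t$. Every row closed so far in the $S'$ run is also closed in the $S$ run, so the latter has found $v$ by step $t$. By induction, only $v$ can close $i(v)$ in the $S'$ run. Thus $i(v)$ is the open row of $v$.

The other rows of $v$ that were open at the start of the window have therefore been closed in the $S'$ run. By induction they were closed by the same members, in the same steps, as in the $S$ run. So $v$ is examined in the same step of both runs, which proves the claim.

In the $S$ run, a member found in step $t\ge2$ lies in a row closed in step $t-1$. Choose the member that closed one such row as its *parent*. The argument above shows that the $S'$ run finds a member only if it has found its parent.

At most $h$ members are found in step $L$ of the $S$ run, and each ends a chain of $L$ members linked by parents. The event $A'$ requires an entire chain to escape deletion. Hence $\Pr(A\cap A')\le h(1-\eta)^L\le0.1$.

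Finally, $1\ge\Pr(A)+\Pr(A')-\Pr(A\cap A')\ge2\Pr(A)-0.25$. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all large $k$. Suppose that $n\ge k^{5/3}\ln k$ and*

$$m\le k+c\,k^{1/3}/(\ln k)^{5/3}.$$

*Then, for every base matrix, peeling with unlimited iterations achieves perfect recovery on at most a fraction $\exp(-c\,k^{1/3}/(\ln k)^{2/3})$ of the supports of size $k$.*

*Proof.* We may assume $m\ge k$. Put $g=k^{1/3}/(\ln k)^{2/3}$, $h=\lceil k/g\rceil$ and $J=\lceil10g\rceil$. Take $L$ from Lemma 1 and let $T=JL$. Then $T=\Theta(k/g)$ and $\rho=o(1/T)$.

Fix a set $\Pi$ of $k$ rows. By (4), it is good with length at most $T$ with probability at most $e^{-c_1g}$, for an absolute constant $c_1\in(0,1]$.

Suppose instead that $\Pi$ is good with length greater than $T$. Split the first $T$ steps into $J$ windows of $L$ steps. At most $k/h\le J/10$ windows close more than $h$ rows, so at least $0.9J$ windows are thin. By Lemma 1 and the Azuma–Hoeffding inequality, this has probability at most

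$$\exp\big(-2(0.9-2/3)^2J\big)\le e^{-g}.$$

There are $\binom mk\le m^{m-k}\le e^{2cg}$ choices of $\Pi$. By Proposition 1, perfect recovery has probability at most $2\sqrt{8k}\,e^{(2c-c_1)g}$. Taking $c=c_1/4$ completes the proof. ∎

### D. The Analysis of the Construction

**Theorem 3.** *Let $k$ be large, $n\ge k$ and $k^{-1/40}\le\varepsilon\le1$. Algorithm 1 produces at most $(1+\varepsilon)k$ rows, with expected column weight $O(\log k)$. For each $k$-sparse signal, with probability at least $0.99$, the solver recovers all but $\varepsilon k$ non-zeros in $O(1/\varepsilon)$ iterations, and all of them in at most $\log^*k$ further iterations.*

*Proof.* The number of rows is at most $k/(1-5\delta)+1+\delta k\le(1+7\delta)k$. The expected column weight is at most $\lambda/\alpha+16\sum_ra_r=O(\log k)$. For large $k$ we also have $k\ge\delta^{-30}$.

Enlarging $S$, or forbidding some recoveries, can only slow the solver. So we assume $|S|=k$ and first use only the main block.

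*Step 1: Revealing the graph.* Regard each row choice made by a column of $S$ as an edge with a column end and a row end. Let $E$ be the number of edges. We keep parallel edges, and let a row act only when it has exactly one remaining edge.

The graph can be generated by placing $E$ row ends in independent uniform rows and pairing them uniformly with the column ends. As in the method of Janson and Luczak [16], give every end an independent uniform label in $[0,1]$. Start with $\theta_0=z_0=1$, and reveal the pairing during iteration $t+1$ as follows.

- **(a)** Take the row ends that are the only unpaired end of their row. Pair them, in random order, with the unpaired column ends of largest label. Let $\theta_{t+1}$ be the smallest label so used. The columns that are hit are recovered.
- **(b)** Pair the other ends of these columns, in random order, with the unpaired row ends of largest label. Let $z_{t+1}$ be the smallest label so used.

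A threshold stays unchanged if nothing is paired. Given the past, the labels of the unpaired ends on each side are independent and uniform below the current threshold. The resulting pairing is therefore uniform.

For $\theta'\le\theta$, let $F(\theta,\theta')$ count the column ends with label below $\theta'$ whose column has all its labels below $\theta$. For $z'\le z$, let $H(z,z')$ count the row ends with label below $z'$ whose row has at least two labels below $z$.

After $t$ iterations, the surviving columns are those with all labels below $\theta_t$. After part (a) of the next iteration, the unpaired row ends are exactly those counted by $H(z_t,z_t)$. Equating the numbers of unpaired ends on the two sides, after (a) and after (b), gives

$$F(\theta_t,\theta_{t+1})=H(z_t,z_t),\qquad F(\theta_{t+1},\theta_{t+1})=H(z_t,z_{t+1}).\tag{5}$$

*Step 2: Concentration.* With probability $1-o(1)$, uniformly in the arguments,

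$$F(\theta,\theta')=m_0\theta'f(\theta)+O(k^{2/3}),\qquad H(z,z')=m_0\lambda z'(1-e^{-\lambda z})+O(k^{2/3}).\tag{6}$$

Indeed, $F$ has mean $(k/\alpha)\theta'f(\theta)$ and is a sum of $k$ independent terms in $[0,D+1]$, where $D\le k^{1/15}$. Hoeffding's inequality applies to it, and in particular to $E=F(1,1)$.

Given $E$, the mean of $H$ is $Ez'(1-(1-z/m_0)^{E-1})$. Changing the row and label of one end changes $H$ by at most four, so the bounded differences inequality applies.

Each estimate fails with probability $\exp(-k^{\Omega(1)})$. Take a union bound over a grid of mesh $1/k$, and use the monotonicity of $F$ and $H$ in both arguments. This proves (6).

*Step 3: The recursion.* Put $w_t=\lambda z_t$. As long as $\theta_{t+1}\ge\delta$, we have $\theta_{t+1}f(\theta_{t+1})\ge\delta^2/2$. Since $k^{-1/3}\le\delta^{10}$, equations (5) and (6) give

$$w_t(1-e^{-w_t})=(1+O(\delta^8))\,\theta_{t+1}f(\theta_t),$$

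$$w_{t+1}(1-e^{-w_t})=(1+O(\delta^8))\,\theta_{t+1}f(\theta_{t+1}).$$

Dividing these equations shows that $w_t/f(\theta_t)$ changes by a factor $1+O(\delta^8)$ per iteration. It starts at one, so it is $1+O(\delta^6)$ for $t\le\delta^{-2}$. For these $t$, the first equation yields

$$\theta_{t+1}\le1-e^{-f(\theta_t)}+\delta^4.\tag{7}$$

*Step 4: Counting iterations.* By (7), $1-\theta_1\ge e^{-\lambda}-\delta^4\ge\delta^2/3$. For $\theta<1$, equation (1) gives

$$G(\theta):=-\ln(1-\theta)-f(\theta)\ge\delta\sum_{j=1}^D\frac{\theta^j}{\sqrt j}+\delta\big(1-(1-\theta)^B\big).$$

Since $e^{-f(\theta)}\ge(1-\theta)(1+G(\theta))$, inequality (7) implies

$$\theta_t-\theta_{t+1}\ge(1-\theta_t)G(\theta_t)-\delta^4.$$

We consider two ranges.

- Suppose $s=1-\theta_t\in[\delta^2/3,1/2]$. The first $\lceil1/(4s)\rceil\le D$ terms of the sum have $\theta_t^j\ge1/4$, so $G(\theta_t)\ge\delta/(8\sqrt s)$. Thus $s$ grows by at least $\delta\sqrt s/9$, and $\sqrt s$ grows by at least $\delta/20$. This range takes $O(1/\delta)$ iterations.
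- Suppose $\theta_t\in[\delta,1/2]$. The second term of $G$ gives $\theta_t-\theta_{t+1}\ge(\delta/5)\min\{1,B\theta_t\}$. This range takes $O(1/\delta+\ln(1/\delta)/(\delta B))=O(1/\delta)$ iterations.

So $\theta_t<\delta$ for some $t=O(1/\delta)$, which is within the permitted $\delta^{-2}$ iterations. Each column has at least two ends, and $f(\delta)\le-\ln(1-\delta)$. By (6), at most $F(\delta,\delta)/2\le\delta^2k$ columns survive. This number is at most $\varepsilon k$, and also at most $k_1$.

*Step 5: The remaining blocks.* Use block $r$ alone in the $r$-th further iteration. It is independent of the set of survivors at that time.

Suppose there are at most $k_r$ survivors. A given survivor is alone in a given row with probability at least $1/(ek_r)$. Since $m_r\ge8a_rk_r$, it survives the iteration with probability at most $e^{-2a_r}$.

For $r<R$ we have $k_{r+1}\ge k_re^{-a_r}$. By Markov's inequality, more than $k_{r+1}$ columns remain with probability at most $e^{-a_r}$. For $r=R$, some column remains with probability at most $ke^{-2\ln k}=1/k$.

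The total failure probability is at most $2e^{-a_1}+1/k+o(1)$. This is below $0.01$ for small $\delta_0$ and large $k$. ∎

## III. Comparison with CRISP

We report no simulations. Instead we compare the bounds with three features of [1].

*Speed of convergence.* The analysis in [1] leaves $kq^i$ non-zeros on average after $i$ iterations. For columns of weight two and oversampling factor $C\ge1$, its formula is $q=(1-e^{-2/C})^2<3/4$. It therefore predicts that $O(\log(1/\varepsilon))$ iterations leave at most $\varepsilon k$ non-zeros when $C=1+\varepsilon$.

For small $\varepsilon$ and $n\ge k/\varepsilon$, Corollary 1 rules this out for every base matrix, including all block designs. In the range common to Corollary 1 and Theorem 3, the optimal number of iterations is $\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$.

*Number of samples.* Allow $\lceil\ln k\rceil$ iterations, the order used in [1], and let $n\ge k\ln^2k$. Let $m^*$ be the least number of samples giving perfect recovery on half of the supports. Corollary 1 and Theorem 3 give

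$$\Omega\Big(\frac{k}{\log k\,\log\log k}\Big)\le m^*-k\le O\Big(\frac{k}{\log k}\Big).$$

With unlimited iterations and $n\ge k^{5/3}\ln k$, Theorems 2 and 3 place the optimal excess between $k^{1/3-o(1)}$ and $k^{39/40}$. In particular, $k+\mathrm{polylog}(k)$ samples are never enough for peeling in this regime.

*The terminal linear solve.* CRISP may finish by solving a linear system, provided that at most $m$ coordinates are still undetermined. These coordinates are the columns avoiding a certain set of rows, so there are at most $2^m$ candidate sets.

The probability that some candidate of size at most $m$ contains $d$ members of $S$ is at most $4^m(k/n)^d$. Thus, except with probability $2^{-m}$, the linear solve finds at most $3m/\log_2(n/k)$ non-zeros. Up to constants, Corollary 1 therefore also covers the complete CRISP solver when $\varepsilon\ge6/\log_2(n/k)$. Theorem 2 concerns peeling alone.

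## IV. Conclusion

We showed that, for $n\ge k/\varepsilon$, no structure in the projection matrix brings the number of peeling iterations much below $1/\varepsilon$, and we constructed matrices that attain this order for $\varepsilon\ge k^{-1/40}$. For $n\ge k^{5/3}\ln k$, perfect recovery by peeling also requires polynomially many samples beyond $k$.

Three gaps remain. We have not removed the factor $\ln(1/\varepsilon)$, which comes from guessing the set $\Pi$. We have not determined the exponent of the optimal excess $m-k$. Finally, our bounds need $k/n$ to be small, so they do not settle the conjecture of [7] for arbitrary graphs at a fixed erasure probability.
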